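# Sharp Conditions for Consistency of Multivariate Kernel Density Estimators with a Gaussian Start

Claude

*Autonomous unpublished manuscript*

**Abstract**

A fitted Gaussian density can be combined with a kernel estimator on $\mathbb R^K$ by shrinkage or, following Hjort and Glad, by a multiplicative correction. Simulations suggest that the second method deteriorates as $K$ increases. The paper asks whether a better bandwidth can always repair it. We use a Gaussian kernel, a start fitted by moments, no trimming, and integrated square error. Any bandwidth matrix tending to zero is allowed, including data driven ones. The Hjort–Glad estimator can then be made consistent for every square integrable density if and only if $K\le2$. In Naito's family of corrections, the critical dimension is two, four or infinite according as the index is above, at or below $3/2$. For indices above $3/2$ and densities with integrable cube, we give a necessary and sufficient condition for a consistent bandwidth to exist, and a rule that is consistent whenever any rule is. For bounded densities with exponential tails, the mean integrated square error of the Hjort–Glad estimator diverges at the usual bandwidth, in every dimension.

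**Key words:** Curse of Dimensionality, Integrated Square Error, Multiplicative Correction, Parametric Start, Shrinkage, Universal Consistency.

**Mathematics Subject Classifications:** 62G07, 62G20.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations from a density $f$ on $\mathbb R^K$, and let $g$ be the Gaussian density with the sample mean and covariance matrix. There are two common ways to combine $g$ with a kernel estimator. One is to take a convex combination (Olkin and Spiegelman, 1987, Sancetta, 2012). The other is to treat $g$ as a start and multiply it by a kernel estimate of $f/g$ (Hjort and Glad, 1995, Hjort and Jones, 1996). Naito (2004) embedded the multiplicative methods in a family with a real index $\beta$, where $\beta=2$ gives the Hjort–Glad (HG) estimator.

Hjort and Glad expected their method to be especially useful in higher dimensions. Sancetta (2012), who uses it as a benchmark for shrinkage, reports the opposite experience. His tables also contain a striking anomaly. In one bivariate design, the average loss of the HG estimator rises from 13.51 to 474.87 when the sample size is doubled, while that of the kernel estimator stays near 10.5 (op. cit., Tables 2 and 5). This happens at the largest bandwidth considered. It is natural to ask whether the difficulty is only one of tuning: *in which dimensions is there always a bandwidth that makes the multiplicative correction consistent?*

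We answer this for the Gaussian kernel, without trimming, and for bandwidth matrices that tend to zero. Consistency refers to the integrated square error (ISE). For the HG estimator the answer is $K\le2$. In those dimensions, one deterministic bandwidth sequence works for every square integrable density. If $K\geq3$ and $f$ is a spherical Student density with $\nu$ degrees of freedom, no bandwidth works exactly when
$$\frac K{K-1}<\nu<K,$$
even if the bandwidth may depend on the data and on $f$. For independent Student coordinates with degrees of freedom $\nu_j>2$, a consistent bandwidth exists exactly when $\sum_j1/\nu_j\le1$. These densities are smooth and bounded, and the kernel estimator and its shrunk version are consistent for all of them.

Both examples follow from a necessary and sufficient condition that applies to every density with integrable cube (Theorem 1). We also find the critical dimension throughout Naito's family, where it changes at $\beta=3/2$ (Theorem 2). Finally, for Weibull type tails, we find the order of bandwidth at which the mean integrated square error (MISE) of the HG estimator passes from convergence to divergence (Theorem 3). In the designs of Sancetta (2012), the MISE grows exponentially in $n$ at every one of the bandwidths tabulated there.

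The existing theory for these estimators consists mainly of pointwise expansions of bias and variance, and of integrals of their leading terms (Hjort and Glad, 1995, Hjort and Jones, 1996, Jones et al., 1999, Naito, 2004). Hjort and Glad also give exact calculations for univariate normal mixtures. In the report version of their paper (Remark 1), they observe that an isolated observation can be too influential. They recommend trimming, but regard the effect as harmless for small bandwidths. Sancetta (2012) explains his anomaly by the same effect. The mechanism is therefore known. What appears to be new is that it can defeat every vanishing bandwidth, together with the exact conditions under which it does so.

Tails are also known to disrupt the likelihood based choice of a bandwidth (Schuster and Gregory, 1981, Hall, 1987) or of a shrinkage weight (Faraway, 1990). In those problems a good tuning parameter exists and the selector misses it. Here there may be none to find.

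Throughout, $K$ is fixed and $\mathbb P_n$ denotes an average over the sample. We write $|\cdot|$ for the Euclidean or operator norm, $\|\cdot\|_p$ for the $L_p$ norm under Lebesgue measure, and a prime for the transpose. Inequalities between symmetric matrices are in the positive semidefinite order. The relation $\asymp$ means equality in order of magnitude, and "w.h.p." means with probability tending to one. The positive constants $c$ and $C$ may change from line to line. They do not depend on $n$, the sample or the bandwidth.

## 2 Correcting the Density Estimator

Let $\phi_H$ be the $N(0,H)$ density, and define
$$\hat f_H(x):=\frac1n\sum_{i=1}^n\phi_H(x-X_i),\qquad \zeta(H):=\frac1{n\sqrt{\det H}}.$$
For deterministic $H$, the usual decomposition into bias and variance gives
$$\mathbb E\|\hat f_H-f\|_2^2\le\|\phi_H*f-f\|_2^2+\zeta(H).\tag{1}$$
Hence the kernel estimator is consistent for all $f\in L_2$ when $H\to0$ and $\zeta(H)\to0$.

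Take $n>K$ and put $\bar X:=\mathbb P_nX$, $\hat\Sigma:=\mathbb P_n(X-\bar X)(X-\bar X)'$ and $g(x):=\phi_{\hat\Sigma}(x-\bar X)$. The estimator of index $\beta$ (Naito, 2004, eq. 2.4) is
$$\hat f_{\beta,H}(x):=g(x)\,\frac{n^{-1}\sum_{i=1}^n\phi_H(x-X_i)\,g(X_i)^{1-\beta}}{(\phi_H*g^{2-\beta})(x)}.\tag{2}$$
It is taken to be zero if the denominator is infinite, which can happen only for $\beta>2$. Its behaviour is governed by the scores
$$s_i:=\hat\Sigma^{-1}(X_i-\bar X).$$
Indeed, up to an affine change of variable, (2) is a kernel estimator with weights that depend on the scores.

**Proposition 1** *Put $a:=2-\beta$, $T:=\hat\Sigma^{-1/2}H\hat\Sigma^{-1/2}$ and*
$$r(t):=\frac{1+t+at^2}{1+at},\qquad q(t):=\frac{(2\beta-3)t+a(1-a)t^2}{1+t+at^2}.$$
*If $I+aT>0$, then, term by term,*
$$\hat f_{\beta,H}(x)=\kappa F(A(x)),\qquad F(x):=\frac1n\sum_{i=1}^nw_i\,\phi_G(x-X_i),\qquad w_i:=e^{s_i'Qs_i/2},\tag{3}$$
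*where $\kappa:=\det(I+T+aT^2)^{1/2}$ and*
$$G:=\hat\Sigma^{1/2}\,T\,r(T)\hat\Sigma^{1/2},\qquad Q:=\hat\Sigma^{1/2}q(T)\hat\Sigma^{1/2},\qquad A(x):=\bar X+r(H\hat\Sigma^{-1})(x-\bar X).$$

**Proof.** Change variable to $z=\hat\Sigma^{-1/2}(x-\bar X)$ and rotate so that $T$ is diagonal. The normalising constant of $g$ cancels in (2), and each term factorises over the coordinates. Consider a coordinate in which $T$ has entry $t$ and the observation equals $y$. The convolution of $\phi_t$ with $e^{-az^2/2}$ is $(1+at)^{-1/2}\exp\{-az^2/(2+2at)\}$. With $p:=1-a/(1+at)$, the factor is therefore
$$(1+at)^{1/2}\phi_t(z-y)\exp\{-pz^2/2+(1-a)y^2/2\}.$$
We have $1+pt=r(t)$ and $1-a-p/r(t)=q(t)$. Completing the square turns the factor into
$$(1+t+at^2)^{1/2}\,e^{q(t)y^2/2}\,\phi_{t\,r(t)}\big(r(t)z-y\big).$$
Now multiply over the coordinates and change back, using $\hat\Sigma^{1/2}T\hat\Sigma^{-1/2}=H\hat\Sigma^{-1}$. ■

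We shall refer to three conditions.

**Condition 1** *$H_n$ is a positive definite matrix, measurable with respect to the sample, and $|H_n|\to0$ in probability.*

**Condition 2** *$\|f\|_2<\infty$.*

**Condition 3** *$\|f\|_3<\infty$.*

A sequence satisfying Condition 1 is called a *bandwidth rule*. For given $f$ and $\beta$, the rule is *consistent* if $\|\hat f_{\beta,H_n}-f\|_2\to0$ in probability.

**Remark 1** *A bandwidth rule may depend on $f$, and its eigenvalues may vanish at different rates. Condition 3 implies Condition 2. No moments are assumed, so $\bar X$ and $\hat\Sigma$ need not converge.*

**Remark 2** *For small $H$ and $\beta\ne3/2$, $\ln w_i$ is approximately $(\beta-3/2)s_i'Hs_i$. If $\beta>3/2$ and $H=h^2I$, then $h$ cannot be much larger than $1/\max_i|s_i|$, while the variance requires $nh^K\to\infty$. The largest score can be almost of order $\sqrt n$. This is the source of the critical dimension two.*

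The room that the scores leave for a bandwidth is measured by
$$V_n:=\min\left\{(\det M)^{-1/2}:\ 0<M\le I,\ \ \mathbb P_n\exp(s'Ms)\le e\right\}.\tag{4}$$
Up to a constant, this is the volume of the smallest centred ellipsoid that contains the unit ball and relative to which the scores satisfy the stated exponential moment bound. The problem amounts to maximising the strictly concave function $\ln\det M$ over a bounded convex set, and it has a unique solution $M_n$.

**Theorem 1** *Let $\beta>3/2$. Under Condition 2, a consistent bandwidth rule can exist only if $V_n=o_p(n)$. Conversely, under Condition 3, if $V_n=o_p(n)$, then*
$$\hat H_n:=(V_n/n)^{1/K}M_n$$
*is a consistent bandwidth rule.*

The matrix $\hat H_n$ is computed from the data alone. Under Condition 3, it is consistent whenever any rule is.

For the next result, recall that the spherical Student density with $\nu$ degrees of freedom is proportional to $(1+|x|^2/\nu)^{-(\nu+K)/2}$. Put $K_\beta:=4$ if $\beta=3/2$ and $K_\beta:=2$ if $\beta>3/2$.

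**Theorem 2**

*(i) Let $\beta<3/2$. In every dimension, every deterministic rule with $\zeta(H_n)\to0$ is consistent for all $f$ satisfying Condition 2.*

*(ii) Let $\beta\geq3/2$ and $K\le K_\beta$. The rule $H_n=h_n^2I$ with $nh_n^{K_\beta}=\sqrt{\ln n}$ is consistent for all $f$ satisfying Condition 2.*

*(iii) Let $\beta\geq3/2$ and $K>K_\beta$. If $f$ is spherical Student with $2<\nu<2K/K_\beta$, no bandwidth rule is consistent.*

**Remark 3** *Renormalising does not help. Under Conditions 1 and 2, if some random multiple of $\hat f_{\beta,H_n}$ converges to $f$ in $L_2$, in probability, then so does $\hat f_{\beta,H_n}$ itself. This is proved at the end of Section 5.*

## 3 Discussion and Examples

Up to a logarithmic factor, the criterion of Theorem 1 concerns a convex hull. Let $W_n$ be the volume of the convex hull of the unit ball and the points $\pm s_1,\dots,\pm s_n$.

**Corollary 1** *Let $\beta>3/2$ and let Condition 3 hold. For a consistent bandwidth rule to exist, $W_n=O_p(n)$ is sufficient and $W_n=o_p(n(\ln n)^{K/2})$ is necessary.*

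**Corollary 2** *Let $\beta>3/2$.*

*(i) Let $f$ be spherical Student with $\nu>0$, and put $\gamma:=\min\{1/\nu,\,1-1/\nu\}$. A consistent bandwidth rule exists if and only if $K\gamma\le1$. A deterministic rule $h_n^2I$ with $h_n\asymp n^{-1/(K+4)}$ is consistent if and only if $(K+4)\gamma\le1$.*

*(ii) Let the coordinates be independent Student variables with degrees of freedom $\nu_1,\dots,\nu_K>2$. A consistent bandwidth rule exists if and only if $\sum_j1/\nu_j\le1$.*

**Example 1** *For independent coordinates with four degrees of freedom, some bandwidth rule makes the HG estimator consistent when $K=4$, and none does when $K=5$. For a univariate Student density, the usual choice $h_n\asymp n^{-1/5}$ is inconsistent exactly when $5/4<\nu<5$. Very heavy tails do less harm than moderately heavy ones, because they inflate $\hat\Sigma$ and so flatten the start.*

The failure of the HG estimator is not caused by the unbounded support of the Gaussian kernel.

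**Proposition 2** *Let $k\geq0$ be a kernel that is bounded away from zero near the origin. Let $\check f_H$ be the HG estimator with $(\det H)^{-1/2}k(H^{-1/2}\,\cdot)$ in place of $\phi_H$. For every density $f$ there is $c>0$ such that, w.h.p.,*
$$\inf_{0<H\le I}\|\check f_H\|_2^2\geq\frac{c\,W_n}{n(\ln n)^K}.$$
*In the cases $K\gamma>1$ and $\sum_j1/\nu_j>1$ of Corollary 2, the ISE therefore diverges in probability, uniformly over $H\le I$.*

Shrinking towards the same Gaussian fit has no such defect. Split the sample into a fixed number, at least two, of folds of equal size. Evaluate at each observation the kernel estimator computed from the other folds, and let $U_n$ be the average of these values. The weight $\hat\alpha_n$ of Sancetta (2012, eq. 4), truncated to $[0,1]$, is the minimiser over $[0,1]$ of
$$\|\alpha g+(1-\alpha)\hat f_{H_n}\|_2^2-2\alpha\,\mathbb P_ng-2(1-\alpha)U_n.\tag{5}$$

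**Proposition 3** *Under Condition 2, in every dimension and for every deterministic rule with $\zeta(H_n)\to0$, we have $\|\hat\alpha_ng+(1-\hat\alpha_n)\hat f_{H_n}-f\|_2\to0$ in probability.*

### 3.1 The Mean Integrated Square Error

Convergence of the MISE requires much lighter tails than convergence of the ISE, even when $K=1$.

**Theorem 3** *Let Condition 3 hold, and suppose that, for some $\tau\in(0,2)$,*
$$-\ln\Pr(t\le|X|\le2t)\asymp t^\tau\quad\text{as }t\to\infty.$$
*Let $H_n=h_n^2I$ with $h_n\in(0,1]$ deterministic, and put $R_n:=\mathbb E\|\hat f_{2,H_n}-f\|_2^2$.*

*(i) If $h_nn^{(2-\tau)/4}\to0$ and $nh_n^K\to\infty$, then $R_n\to0$.*

*(ii) If $h_nn^{(2-\tau)/4}\to\infty$, then $\ln R_n\asymp nh_n^2$, so that $R_n\to\infty$.*

For $h_n\asymp n^{-1/(K+4)}$, the MISE vanishes if $\tau>2(K+2)/(K+4)$ and diverges if $\tau<2(K+2)/(K+4)$. The critical value is $6/5$ when $K=1$, and it approaches the Gaussian value $2$ as $K$ increases.

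**Example 2** *The mixtures of Gaussian and exponential densities simulated by Sancetta (2012) have $\tau=1$. For each fixed $h\in(0,1]$ we obtain $\ln R_n\asymp n$. Hence the loss, which grows with $n$ in his tables at $h=.9$, eventually diverges at $h=.1$ too. Letting the bandwidth decrease at the usual rate is no remedy, since it gives $\ln R_n\asymp n^{(K+2)/(K+4)}$.*

### 3.2 The Choice of the Index

Theorem 2 favours $\beta<3/2$, whereas Naito (2004) chooses the index to minimise the leading bias term. All the optimal indices in his Tables 1 and 2 exceed $3/2$. The next result shows that this is forced in one dimension.

Let $f$ have mean zero and identity covariance. Take $H=h^2I$ and hold the start at $g_0=\phi_I$. The coefficient of $h^2/2$ in the formal expansion of the bias is
$$b_\beta:=\frac{\Delta(g_0^{1-\beta}f)}{g_0^{1-\beta}}-f\,\frac{\Delta (g_0^{2-\beta})}{g_0^{2-\beta}},$$
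where $\Delta$ is the Laplacian (see Naito, 2004, Theorem 1, for $K=1$).

**Proposition 4** *Suppose that $f\neq g_0$ is twice continuously differentiable, and that $(1+|x|^2)f$, $(1+|x|)\nabla f$ and the second derivatives of $f$ are in $L_2$. Suppose also that $K=1$ or that $f$ is spherically symmetric. With $u:=\nabla f+xf$, the norm $\|b_\beta\|_2$ is minimised at*
$$\beta_o=\frac32+\frac{(2-K)\|u\|_2^2}{4\|x'u\|_2^2}.$$

**Proof.** Differentiation gives
$$b_\beta=\Delta f+2(\beta-1)x'\nabla f+\big[(2\beta-3)|x|^2+K\big]f=\operatorname{div}u+(2\beta-3)x'u.$$
In both cases $u(x)$ is parallel to $x$ for $x\ne0$, and so
$$(\operatorname{div}u)(x'u)=\tfrac12\operatorname{div}(x|u|^2)+(K/2-1)|u|^2.$$
The field $x|u|^2$ and its derivatives are integrable, so its divergence integrates to zero. Hence
$$\|b_\beta\|_2^2=\|\operatorname{div}u\|_2^2+(2\beta-3)(K-2)\|u\|_2^2+(2\beta-3)^2\|x'u\|_2^2.$$
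The last norm is positive because $f\ne g_0$. Minimising the quadratic gives $\beta_o$. ■

In particular, $\|b_2\|_2^2-\|b_1\|_2^2=2(K-2)\|u\|_2^2$. Under the stated assumptions, the HG estimator has a smaller integrated bias term than the local likelihood estimator ($\beta=1$) when $K=1$. For spherical densities, the two tie when $K=2$ and the order is reversed when $K\geq3$.

## 4 Further Remarks

The results concern (2) as it stands. Trimming the correction factor removes the large weights in (3), and the negative results do not apply to trimmed estimators. What they show is that, from dimension three onwards, a smaller bandwidth cannot in general take the place of trimming. Choosing $\beta<3/2$ secures consistency for all square integrable densities without a trimming constant.

The statements are asymptotic. The failure in probability comes from a power of $n$ overtaking a logarithm, so it may set in slowly near the thresholds. We have not treated other parametric starts, growing $K$, or the boundary case $h_n\asymp n^{-(2-\tau)/4}$ of Theorem 3. The sufficiency part of Theorem 1 is proved only under Condition 3, whereas Theorem 2 needs only Condition 2.

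## 5 Proofs

We first control the fitted parameters, without moment assumptions.

**Lemma 1** *For every density $f$, there are events $\Omega_n$, determined by $X_2,\dots,X_n$, with the following properties for large $n$. We have $\Pr(\Omega_n^c)\le e^{-2n}$ and, on $\Omega_n$,*
$$|\hat\Sigma^{-1}|+|\hat\Sigma^{-1}\bar X|+\mathbb P_n|s|^2\le C,\qquad|s_i|^2\le C\min\{n,(1+|X_i|)^2\}.$$

**Proof.** Form $m=\lfloor(n-1)/(K+1)\rfloor$ disjoint blocks of size $K+1$ from $X_2,\dots,X_n$. Call a block good if, summing over the block,
$$\sum_i(v_0+v'X_i)^2\geq\delta(v_0^2+|v|^2)\quad\text{for all }(v_0,v)\in\mathbb R^{K+1}.$$
The points of a block are affinely independent almost surely. Hence the probability $\epsilon$ of a bad block tends to zero with $\delta$. Let $\Omega_n$ be the event that at least half of the blocks are good. For a small enough fixed $\delta$, $\Pr(\Omega_n^c)\le2^m\epsilon^{m/2}\le e^{-2n}$.

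On $\Omega_n$, the choice $v_0=-v'\bar X$ gives $v'\hat\Sigma v\geq c(|v|^2+(v'\bar X)^2)$. This bounds $|\hat\Sigma^{-1}|$. Taking $v=\hat\Sigma^{-1}\bar X$ bounds first $\bar X'\hat\Sigma^{-1}\bar X$ and then $|\hat\Sigma^{-1}\bar X|$. The other bounds follow from the definition of $s_i$ and from $\mathbb P_n|s|^2=\operatorname{tr}\hat\Sigma^{-1}$. ■

Next, we reduce the problem to the weighted estimator $F$ in (3).

**Lemma 2** *On $\Omega_n$, for $|H|\le c$, we have $\frac34H\le G\le2H$ and*
$$\tfrac12H\le\frac Q{2\beta-3}\le2H\quad(\beta\neq3/2),\qquad\tfrac18H\hat\Sigma^{-1}H\le Q\le\tfrac14H\hat\Sigma^{-1}H\quad(\beta=3/2).$$
*Under Condition 2, as $|H|\to0$, uniformly in $n$ and on $\Omega_n$,*
$$\|\hat f_{\beta,H}-f\|_2=(1+o(1))\|F-f\|_2+o(1),\qquad\|\hat f_G-f\|_2\le\|\hat f_{H/2}-f\|_2+o(1).\tag{6}$$

**Proof.** By Lemma 1, $|T|\le C|H|$. As $t\to0$, $r(t)\to1$ and $q(t)/t\to2\beta-3$. If $\beta=3/2$, then $q(t)=t^2/(4+4t+2t^2)$. These facts give the matrix inequalities.

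Since $(r(t)-1)/t$ is analytic near zero, Lemma 1 also gives $|A(x)-x|\le C|H|(1+|x|)$. Moreover, $\kappa\to1$. Hence the map $\varphi\mapsto\kappa\,\varphi\circ A$ multiplies $L_2$ norms by $1+o(1)$. It moves $f$ by $o(1)$ in $L_2$, as is seen by approximating $f$ with a continuous function of compact support. This proves the first part of (6). The second follows from $\hat f_G=\phi_{G-H/2}*\hat f_{H/2}$ and Young's inequality. ■

From now on, $F$, $G$, $Q$ and $w_i$ are evaluated at $H=H_n$. The following necessary condition holds however the bandwidth depends on the data.

**Lemma 3** *Under Condition 2, a consistent rule satisfies $\zeta(H_n)\,\mathbb P_nw^2\to0$ in probability. In particular, $\max_is_i'Qs_i\le2\ln n$ w.h.p.*

**Proof.** By (6), every subsequence has a further subsequence along which, almost surely, $\Omega_n$ holds eventually, $H_n\to0$ and $\|F-f\|_2\to0$. We argue pathwise along it. Define
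$$J_n(t):=\Big\|\frac1n\sum_iw_i\phi_{tG}(\cdot-X_i)\Big\|_2^2=\frac1{n^2}\sum_{i,j}w_iw_j\,\phi_{2tG}(X_i-X_j).$$
Both $J_n(1)=\|F\|_2^2$ and $J_n(2)=\|\phi_G*F\|_2^2$ tend to $\|f\|_2^2$. Fix $t\in(0,1)$. Keeping only the diagonal terms for the lower bound, and using $\phi_{2tG}\le t^{-K/2}\phi_{2G}$ for the upper bound,
$$(8\pi t)^{-K/2}\zeta(H_n)\,\mathbb P_nw^2\le J_n(t)\le t^{-K/2}J_n(1).\tag{7}$$

By Plancherel's theorem, there is a positive measure $\mu_n$ on $[0,\infty)$, not depending on $t$, such that $J_n(t)=\int e^{-ty}\mu_n(dy)$. For $y\le R$, we have $e^{-ty}-e^{-y}\le e^R(e^{-y}-e^{-2y})$. For $y>R$, we have $e^{-ty}\le e^{-tR/2}e^{-ty/2}$. Therefore,
$$0\le J_n(t)-J_n(1)\le e^R\big[J_n(1)-J_n(2)\big]+e^{-tR/2}J_n(t/2).$$
By (7), $J_n(t/2)$ is bounded. Letting $n\to\infty$ and then $R\to\infty$ shows that $J_n(t)\to\|f\|_2^2$. Hence
$$\limsup_n\zeta(H_n)\,\mathbb P_nw^2\le(8\pi t)^{K/2}\|f\|_2^2,$$
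and $t$ is arbitrary. For the last claim, $\zeta(H_n)\geq1/n$ w.h.p., so that $w_i^2\le n\,\mathbb P_nw^2\le n^2$ w.h.p. ■

For sufficiency, we need the unweighted estimator with a data dependent matrix. We use the following inequality of Boucheron et al. (2000). Let $Z\geq0$ be a function of independent variables. Suppose there are functions $Z_i$, not depending on the $i$th variable, such that $0\le Z-Z_i\le1$ and $\sum_i(Z-Z_i)\le Z$. Then, for $t>0$,
$$\Pr(Z\geq\mathbb EZ+t)\le\exp\{-t^2/(2\mathbb EZ+2t/3)\}.\tag{8}$$

**Lemma 4** *Under Condition 3, if $B_n$ is a bandwidth rule and $\zeta(B_n)\to0$ in probability, then $\hat f_{B_n}\to f$ in $L_3$ and in $L_2$, in probability.*

**Proof.** For deterministic $B$, expanding the cube and applying the Cauchy–Schwarz and Young inequalities gives
$$\mathbb E\|\hat f_B\|_3^3\le\|f\|_3^3+3\zeta(B)\|f\|_2^2+\zeta(B)^2.\tag{9}$$
Suppose $\zeta(B)\le1$. Let $Z:=n^{1/3}\|\hat f_B\|_3$, and let $Z_i$ be the same quantity with the $i$th summand deleted. The summands are nonnegative and $\|\phi_B\|_3\le n^{2/3}$, so $0\le Z-Z_i\le1$. If $\varphi$ has unit norm in $L_{3/2}$ and $\int\varphi\hat f_B=\|\hat f_B\|_3$, then
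$$Z-Z_i\le n^{-2/3}\int\varphi(x)\,\phi_B(x-X_i)\,dx,$$
and these bounds sum to $Z$. By (8) and (9), for each $\epsilon>0$ there is $c>0$ such that
$$\Pr\big(\|\hat f_B\|_3\geq\mathbb E\|\hat f_B\|_3+\epsilon\big)\le\exp(-cn^{1/3}).$$

Fix $\delta\in(0,1)$ and let $\mathcal B:=\{0<B\le I:\zeta(B)\le\delta\}$. Matrices in $\mathcal B$ have eigenvalues in $[n^{-2},1]$. Choose an $n^{-3}$-net in $\mathcal B$ whose cardinality is polynomial in $n$. If $B\in\mathcal B$ is within $n^{-3}$ of the net point $B_0$, then $(1-1/n)B_0\le B\le(1+1/n)B_0$. Hence
$$\phi_B\le\Big(\frac{n+1}{n-1}\Big)^{K/2}\phi_{(1+1/n)B_0}.$$
A union bound over the net now gives
$$\sup_{B\in\mathcal B}\|\hat f_B\|_3^3\le\|f\|_3^3+3\delta\|f\|_2^2+\delta^2+o_p(1).$$
As $\delta$ is arbitrary, $\|\hat f_{B_n}\|_3\le\|f\|_3+o_p(1)$.

For continuous $\varphi$ with compact support, $\int\varphi\hat f_{B_n}=\mathbb P_n(\phi_{B_n}*\varphi)\to\int\varphi f$ in probability. Pass to almost surely convergent subsequences, using a countable dense set of such $\varphi$. Then $\hat f_{B_n}\to f$ weakly in $L_3$, and the limit superior of the norms is at most $\|f\|_3$. By uniform convexity of $L_3$, the convergence is strong. Convergence in $L_2$ follows from $\|\cdot\|_2\le\|\cdot\|_1^{1/4}\|\cdot\|_3^{3/4}$. ■

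**Lemma 5** *Let $\beta>3/2$ and let Condition 3 hold. A rule such that $\zeta(H_n)\to0$ and $\mathbb P_nw^4\to1$, in probability, is consistent.*

**Proof.** By Lemma 2, w.h.p. all $w_i\geq1$, and then $(w_i-1)^4\le w_i^4-1$. By Hölder's inequality,
$$0\le F(x)-\hat f_G(x)\le\Big[\frac1n\sum_i(w_i^4-1)\phi_G(x-X_i)\Big]^{1/4}\hat f_G(x)^{3/4}.$$
Squaring, integrating and applying the Cauchy–Schwarz inequality,
$$\|F-\hat f_G\|_2^2\le(\mathbb P_nw^4-1)^{1/2}\,\|\hat f_G\|_3^{3/2}.\tag{10}$$
The result follows from Lemma 4 with $B_n=G$, and from (6). ■

**Proof of Theorem 1.** Suppose $H_n$ is consistent, and write $\zeta_n:=\zeta(H_n)$ and $\eta:=\beta-3/2$. By Lemmas 2 and 3,
$$\zeta_n\,\mathbb P_n\exp(\eta s'H_ns)\to0$$
in probability. Hence $\ell_n:=\ln(1/\zeta_n)\to\infty$ in probability, and $\mathbb P_n\exp(\eta s'H_ns)\le e^{\ell_n}$ w.h.p. By Jensen's inequality, $M=\eta H_n/\ell_n$ is feasible in (4) w.h.p. It follows that
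$$V_n/n\le\zeta_n(\ell_n/\eta)^{K/2}\to0$$
in probability.

Conversely, suppose $\epsilon_n:=(V_n/n)^{1/K}\to0$ in probability. Then $|\hat H_n|\le\epsilon_n$ and $\zeta(\hat H_n)=(V_n/n)^{1/2}\to0$. By Lemma 2 and Jensen's inequality, w.h.p.,
$$1\le\mathbb P_nw^4\le\mathbb P_n\exp(C\epsilon_ns'M_ns)\le e^{C\epsilon_n}.$$
Lemma 5 applies. ■

**Proof of Corollary 1.** The constraints in (4) imply that the convex hull lies in $\{x:x'M_nx\le1+\ln n\}$. Hence $W_n\le C(\ln n)^{K/2}V_n$, which gives necessity.

For sufficiency, we use the theorem of John (1948): a symmetric convex body $D$ lies in a centred ellipsoid that is contained in $\sqrt K\,D$. It yields a matrix $0<M\le I$ with $s_i'Ms_i\le1$ for all $i$ and $(\det M)^{-1/2}\le CW_n$. Multiplying $M$ by a scalar in $(0,1]$, we may assume that $n\le(\det M)^{-1/2}=O_p(n)$.

Let $\lambda\le n^{-2/K}$ be the smallest eigenvalue of $M$, with unit eigenvector $v$. Put $\theta:=\frac12\ln(1/\lambda)$ and $N:=\theta\lambda vv'\le I$. We have $\lambda(v's_i)^2\le1$, and $e^{\theta y}\le1+ye^\theta$ for $y\in[0,1]$. Hence, by Lemma 1, w.h.p.,
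$$\mathbb P_n\exp(s'Ns)\le1+\lambda^{1/2}\,\mathbb P_n|s|^2\le e.$$
By convexity, $(M+N)/2$ is feasible in (4). Its determinant is $2^{-K}(1+\theta)\det M$, and $\theta\geq(\ln n)/K$. Thus $V_n=O_p(n/\sqrt{\ln n})$. ■

The examples require the size of the hull.

**Lemma 6** *Let $\epsilon>0$. In case (i) of Corollary 2, $\max_i|s_i|=O_p(n^\gamma)$, and $W_n\geq n^{K\gamma-\epsilon}$ w.h.p. In case (ii), with $\sigma:=\sum_j1/\nu_j$, we have $W_n=O_p(n^\sigma)$, and $W_n\geq n^{\sigma-\epsilon}$ w.h.p.*

**Proof.** (i) Put $\rho:=\max\{2/\nu-1,0\}$, so that $\gamma=1/\nu-\rho$. Fix $K+1$ small balls away from the origin, such that any simplex with one vertex in each has volume and width at least $c$. After dilation by $t\geq1$, each ball has probability at least $ct^{-\nu}$. Take $t=\delta n^{1/\nu}$. For large $n$, every dilated ball contains an observation with probability at least $1-(K+1)\exp(-c\delta^{-\nu})$. This is arbitrarily close to one for small $\delta$.

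On that event, for every unit vector $v$,
$$n\,v'\hat\Sigma v\geq\tfrac12\max_{i,j}\big(v'(X_i-X_j)\big)^2\geq ct^2.$$
Together with Lemma 1, this gives $|\hat\Sigma^{-1}|=O_p(n^{-\rho})$. Since $\max_i|X_i|=O_p(n^{1/\nu})$, the bound on the scores follows.

On the same event, the scores span a simplex of volume at least $ct^K/\det\hat\Sigma$. It remains to show that $\mathbb P_n|X|^2$, which bounds $|\hat\Sigma|$, is $O_p(n^{\rho+\epsilon'})$ for every $\epsilon'>0$. This is clear if $\nu>2$. If $\nu\le2$, use $\sum_i|X_i|^2\le(\sum_i|X_i|^p)^{2/p}=O_p(n^{2/p})$ with $p<\nu$ close to $\nu$.

(ii) Here $\bar X$ converges, and $\hat\Sigma$ has a positive definite limit. The image of the hull under $\hat\Sigma$ lies in a box with sides $O_p(n^{1/\nu_j})$, which gives the upper bound. For each $j$, w.h.p. some observation has its $j$th coordinate above $n^{1/\nu_j}/\ln n$ and all its other coordinates in $[-1,1]$. After subtracting $\bar X$, these $K$ vectors form a matrix with diverging diagonal and bounded off-diagonal entries. Its determinant is at least $cn^\sigma/(\ln n)^K$. The corresponding scores and their negatives span a polytope whose volume is at least of this order. ■

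**Proof of Corollary 2.** In case (i), $W_n\le C(1+\max_i|s_i|)^K$. The existence statements in both cases therefore follow from Lemma 6 and Corollary 1.

Now let $h_n\asymp n^{-1/(K+4)}$. If $(K+4)\gamma\le1$, then $h_n\max_i|s_i|=O_p(1)$. Using $e^y-1\le ye^y$, we obtain $\mathbb P_nw^4-1=O_p(h_n^2\,\mathbb P_n|s|^2)=o_p(1)$, and Lemma 5 gives consistency. Conversely, consistency implies $h_n^2\max_i|s_i|^2\le C\ln n$ w.h.p., by Lemmas 2 and 3. Then $W_n\le Ch_n^{-K}(\ln n)^{K/2}$, and Lemma 6 forces $(K+4)\gamma\le1$. ■

**Proof of Theorem 2.** In parts (i) and (ii), (1) and (6) give $\|\hat f_G-f\|_2\to0$ in probability. It is then enough to show that $\|F-\hat f_G\|_2\to0$ in probability. We work on $\Omega_n$, with $n$ large.

(i) Here $Q\le0$, so $0\le1-w_i\le C|H_n||s_i|^2$. The function $D:=\hat f_G-F$ satisfies $0\le D\le\hat f_G$ and $\|D\|_1\le C|H_n|$. For any $R>0$,
$$\|D\|_2^2\le\int D\hat f_G\le\|\hat f_G\|_2\,\|\hat f_G-\min\{f,R\}\|_2+R\|D\|_1.$$
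Let $n\to\infty$ and then $R\to\infty$.

(ii) Note that $nh_n^K\geq\sqrt{\ln n}\to\infty$. By Lemma 2, $0\le Q\le Ch_n^{K_\beta}I$. By Lemma 1, $s_i'Qs_i\le C\sqrt{\ln n}$ and $\mathbb P_ns'Qs\le Ch_n^{K_\beta}$. Hence
$$\|F-\hat f_G\|_2\le\|\phi_G\|_2\,\mathbb P_n(w-1)\le Ch_n^{K_\beta-K/2}e^{C\sqrt{\ln n}}.$$
This tends to zero, because $h_n^{K_\beta-K/2}\le h_n^{K_\beta/2}=n^{-1/2}(\ln n)^{1/4}$.

(iii) For $\beta>3/2$, this is contained in Corollary 2. Let $\beta=3/2$, and suppose $H_n$ is consistent. Since $\nu>2$, $\hat\Sigma$ converges, so $Q\geq cH_n^2$ w.h.p. By Lemma 3, the hull lies in $\{x:|H_nx|^2\le C\ln n\}$ w.h.p. Also $\zeta(H_n)\to0$ in probability, because $w_i\geq1$. Therefore,
$$W_n\le\frac{C(\ln n)^{K/2}}{\det H_n}=o_p\big(n^2(\ln n)^{K/2}\big).$$
As $K\gamma=K/\nu>2$, this contradicts Lemma 6. ■

**Proof of Theorem 3.** Write $\hat f_{2,H_n}=n^{-1}\sum_i\psi_i$. For $\beta=2$, Proposition 1 holds for every $H$ and gives
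$$\|\psi_i\|_2^2=\frac{e^{s_i'Qs_i}}{(4\pi)^{K/2}\sqrt{\det G}},\qquad G=H_n+H_n\hat\Sigma^{-1}H_n,\qquad Q=(H_n^{-1}+\hat\Sigma^{-1})^{-1}.$$
Since $(X_i-\bar X)(X_i-\bar X)'\le n\hat\Sigma$, we always have $s_i'Qs_i\le s_i'\hat\Sigma s_i\le n$. Hence $\|\hat f_{2,H_n}\|_2^2\le h_n^{-K}e^n$. In both parts, $h_n^{-K}$ grows at most polynomially, so the contribution of $\Omega_n^c$ to $R_n$ tends to zero. On $\Omega_n$, we have $ch_n^2I\le Q\le h_n^2I$ and $h_n^2I\le G\le CI$.

(i) Use Lemma 1 and the inequality $\min\{n,y^2\}\le n^{1-\tau/2}y^\tau$. On $\Omega_n$, they give
$$1\le w_i^4\le\exp\{\epsilon_n(1+|X_i|)^\tau\},\qquad\epsilon_n:=Ch_n^2n^{1-\tau/2}\to0.$$
Summing the tail assumption over dyadic shells shows that $\mathbb E\exp\{c(1+|X|)^\tau\}<\infty$. By dominated convergence, $\mathbb E[1_{\Omega_n}(\mathbb P_nw^4-1)]\to0$. By Young's inequality and (9), $\mathbb E\|\hat f_G\|_3^3\le\mathbb E\|\hat f_{H_n}\|_3^3\le C$. Then (10) and the Cauchy–Schwarz inequality give $\mathbb E[1_{\Omega_n}\|F-\hat f_G\|_2^2]\to0$. The claim follows from (1) and (6).

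(ii) On $\Omega_n$, $s_i'Qs_i\le Cnh_n^2$. Since $nh_n^2/n^{\tau/2}\to\infty$, this gives $\ln R_n\le Cnh_n^2$. For the lower bound, consider the event
$$\Omega_n\cap\Big\{\sum_{i\geq2}|X_i|^2\le2n\,\mathbb E|X|^2\Big\}\cap\big\{\sqrt n\le|X_1|\le2\sqrt n\big\}.$$
By Markov's inequality and independence, its probability is at least $\frac13\exp(-Cn^{\tau/2})$ for large $n$. On this event $\mathbb P_n|X|^2\le C$, so $|\bar X|+|\hat\Sigma|\le C$ and $|s_1|^2\geq cn$. As the $\psi_i$ are nonnegative,
$$\mathbb E\|\hat f_{2,H_n}\|_2^2\geq n^{-2}\,\mathbb E\|\psi_1\|_2^2\geq cn^{-2}\exp\{cnh_n^2-Cn^{\tau/2}\}.$$
Finally, $R_n\geq\frac12\mathbb E\|\hat f_{2,H_n}\|_2^2-\|f\|_2^2$, whence $\ln R_n\geq cnh_n^2$ for large $n$. ■

**Proof of Proposition 2.** Suppose $k\geq c$ on $\{|y|\le\delta\}$, and write $\check f_H=n^{-1}\sum_i\psi_i$. Then
$$\psi_i(X_i+H^{1/2}y)=(\det H)^{-1/2}k(y)\exp\{-s_i'H^{1/2}y-\tfrac12y'H^{1/2}\hat\Sigma^{-1}H^{1/2}y\}.$$
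On $\Omega_n$, the quadratic term is bounded for $H\le I$ and $|y|\le\delta$. Integrate $\psi_i^2$ over the part of this ball where $-s_i'H^{1/2}y\geq\delta|H^{1/2}s_i|/2$. With $R:=1+\max_i|H^{1/2}s_i|$, nonnegativity gives
$$\|\check f_H\|_2^2\geq\frac1{n^2}\sum_i\|\psi_i\|_2^2\geq c\,\zeta(H)\,\mathbb P_ne^{\delta|H^{1/2}s|}\geq c\,\zeta(H)\max\{1,e^{\delta R}/n\}.$$
The hull lies in $\{x:|H^{1/2}x|\le R\}$, so $\zeta(H)\geq cW_n/(nR^K)$. If $R\le(2/\delta)\ln n$, the stated bound follows. Otherwise, $e^{\delta R}/n\geq e^{\delta R/2}\geq cR^K$, and it follows again. The last assertion is a consequence of Lemma 6. ■

**Proof of Proposition 3.** Up to a term free of $\alpha$, (5) equals
$$\|\alpha g+(1-\alpha)\hat f_{H_n}-f\|_2^2-2\alpha\xi_n,\qquad\xi_n:=\Big(\mathbb P_ng-\int gf\Big)-\Big(U_n-\int\hat f_{H_n}f\Big).$$
Comparing $\hat\alpha_n$ with $\alpha=0$, the ISE of the shrunk estimator is at most $\|\hat f_{H_n}-f\|_2^2+2|\xi_n|$. It remains to show that $\xi_n=o_p(1)$.

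On $\Omega_n$, both $g$ and its gradient are bounded by $C$. The empirical measure converges in the bounded Lipschitz metric, so the first bracket is $o_p(1)$. For the second, let $\hat f^-$ be the kernel estimator with one fold removed. Conditioning on the other folds and using the Cauchy–Schwarz inequality and (1),
$$\mathbb E|U_n-\mathbb P_nf|\le\|f\|_2\,\mathbb E\|\hat f^--f\|_2\to0.$$
Both $\mathbb P_nf$ and $\int\hat f_{H_n}f$ tend to $\|f\|_2^2$ in probability, which completes the proof. ■

**Proof of Remark 3.** Take a continuous $\varphi$ with $\int\varphi f>0$, supported in $\{|x|\le R/2\}$ for some $R\geq1$. On $\Omega_n$, Lemmas 1 and 2 give $|\ln w_i|\le C|H_n|(1+|X_i|)^2$. Hence $w_i(\phi_G*\varphi)(X_i)-\varphi(X_i)\to0$ uniformly over $|X_i|\le R$. For $|X_i|>R$, a Gaussian tail bound gives
$$|w_i(\phi_G*\varphi)(X_i)|\le C\exp\{(C|H_n|-c/|H_n|)|X_i|^2\},$$
which also vanishes uniformly. Thus $\int\varphi F\to\int\varphi f$ in probability, for every bandwidth rule. If $m_n\hat f_{\beta,H_n}\to f$ in $L_2$, the argument for (6) gives $m_nF\to f$ in $L_2$. Integrating against $\varphi$ shows that $m_n\to1$ in probability. ■
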